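# Decentralized Online Convex Optimization with Compressed Communication and Individual Decision Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent algorithms for decentralized online convex optimization (D-OCO) with compressed communication gossip a dual variable and use the decision set only in a final local projection. This raises the question of whether the learners need a common decision set at all. We let every learner compete, on the global loss, with the best point of its own set, and we determine the minimax regret up to logarithmic factors. For $n$ learners, spectral gap $\rho$, messages of $b$ bits, $T\ge 1/\rho$ rounds, an adaptive adversary and any fixed dimension $d$, it is
$$\tilde\Theta\Big(n\sqrt T\,\big(\rho^{-1/4}+b^{-1/2}\rho^{-(1/2-2/d)}\big)\Big).$$
Thus, one bit per round attains the optimal rate for a common set and exact communication if and only if $d\le 8$. For $d\ge\ln(1/\rho)$, the second term becomes $(d/b)^{1/2}\rho^{-1/2}$, so the gain from accelerated gossip is lost unless messages are much longer than a gradient. The main tool is a multiscale code for convex functions, which lets one short message serve learners who play far apart.

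## 1 Introduction

We study decentralized online convex optimization (D-OCO) with short messages, when the learners choose from different sets. There are $n$ learners on a network. In round $t$, learner $i$ picks $x_i(t)$ from a convex set $\mathcal K_i\subseteq\mathbb R^d$, is shown a convex loss $f_{t,i}$, and sends one message to its neighbors. With $f_t=\sum_j f_{t,j}$, its regret is
$$R_{T,i}=\sum_{t=1}^T f_t(x_i(t))-\min_{u\in\mathcal K_i}\sum_{t=1}^T f_t(u).$$
Standard D-OCO is the case $\mathcal K_1=\dots=\mathcal K_n$. Individual sets describe devices with different norm budgets or feature subsets, each of which wants the best model it can run for the data of the whole network.

For a common set, Zhou et al. (2026) obtain regret $\tilde O(\omega^{-1/2}\rho^{-1}n\sqrt T)$, where $\omega$ is the compression ratio and $\rho$ is the spectral gap. (Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda=\ln(3nbdT)$.) They observe that follow-the-regularized-leader (FTRL) needs consensus only on a dual variable, which the projection never touches. Building on this, Yang et al. (2026b) reach $\tilde O(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$.

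The same observation suggests that each learner could project the dual variable onto a set of its own. This works for linear losses, whose gradients do not depend on the decisions. It fails for convex losses. Take $\mathcal K_1=\{1\}$, $\mathcal K_2=[-1,1]$ and $f_{t,2}=0$. Learner 1 sees the gradient $1$ both when $f_{t,1}(x)=x$ and when $f_{t,1}(x)=x^2/2$. Since $(x+1)+x^2/2\ge1/2$, learner 2 has regret at least $T/4$ on one of these two sequences.

Messages must therefore describe a loss at points that its owner does not play. We ask how much this costs, and Table 1 gives the answer. In high dimension, nothing substantially beats fetching a separate gradient for every learner. In fixed dimension, convexity allows the learners to share most of this information, and up to dimension eight the cost is only logarithmic.

**Table 1:** Regret for convex losses. The last three rows are minimax rates for $\rho\le1/20$, $n\ge1/\rho$ and $T\ge d/\rho$. The ratio $b/d$ plays the role of $\omega$.

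| Decision sets | Reference | Regret |
|---|---|---|
| common | Zhou et al. (2026) | $\tilde O(\omega^{-1/2}\rho^{-1}n\sqrt T)$ |
| common | Yang et al. (2026b) | $\tilde O(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$ |
| individual, $d\le8$ | Corollary 3.11 | $\tilde\Theta(\rho^{-1/4}n\sqrt T)$ |
| individual, fixed $d>8$ | Corollary 3.11 | $\tilde\Theta((\rho^{-1/4}+b^{-1/2}\rho^{-(1/2-2/d)})n\sqrt T)$ |
| individual, $d\ge\ln(1/\rho)$ | Corollary 3.12 | $\tilde\Theta((\rho^{-1/4}+(d/b)^{1/2}\rho^{-1/2})n\sqrt T)$ |

## 2 Related work

We first discuss earlier work on the problem, and then the sources of our techniques.

### 2.1 D-OCO and compressed communication

With exact communication, Wan et al. (2024, 2025) show that the optimal regret is $\tilde\Theta(n\rho^{-1/4}\sqrt T)$. The first guarantees under compression are due to Tu et al. (2022) and Cao and Başar (2023). They are improved by Yang et al. (2026a), and then by the two FTRL-type methods above. Van der Hoeven et al. (2022) impose an explicit bit budget in a model with one active learner per round. All of these works use a common decision set.

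Local constraint sets are familiar in offline optimization (Nedić et al., 2010; He et al., 2023), but there the goal is one point in their intersection. Federated learning with different model sizes has been studied empirically (Diao et al., 2021). We know of no earlier regret bounds for the problem considered here.

### 2.2 Convex approximation and online estimation

The exponent $2/d$ comes from the classical $\varepsilon^{-d/2}$ complexity of approximating a convex function (Dudley, 1974; Bronshtein, 1976). Our lower bound uses the cap construction behind those results. Our code is an analytic counterpart of the hierarchies of Macbeath ellipsoids of Arya et al. (2017). It relies on the self-concordance of log-Laplace transforms, proved by Bubeck and Eldan (2015).

We also borrow four other ideas:

- Sampling the terms of a telescoping sum is the debiasing method of Rhee and Glynn (2015).
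- Cancelling estimation noise by negative regret comes from the bandit literature (Bubeck et al., 2017; Lee et al., 2020). Our determinant-doubling test follows Zimmert and Lattimore (2022).
- Handling delay by interleaved copies is due to Weinberger and Ordentlich (2002).
- Our routing lemma uses the entropy method for random walks (Benjamini et al., 2015).

## 3 Main results

After stating the model, we give a simple algorithm for arbitrary dimension, a better one for fixed dimension, and matching lower bounds. All proofs are in the appendix.

### 3.1 Assumptions

**Assumption 3.1.** The network is an undirected graph on $n\ge2$ nodes, known to the learners. It supports a symmetric, doubly stochastic, positive semidefinite matrix $A$ with $1-\lambda_2(A)\ge\rho>0$.

**Assumption 3.2.** At the end of each round, each learner broadcasts a string of $b\ge1$ bits to its neighbors.

**Assumption 3.3.** Each $\mathcal K_i$ is a nonempty closed convex subset of the Euclidean unit ball $\mathcal B\subset\mathbb R^d$, known only to learner $i$.

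**Assumption 3.4.** Each $f_{t,i}:\mathcal B\to\mathbb R$ is convex and $1$-Lipschitz, and the whole function is revealed to learner $i$. The adversary may choose it after seeing the past and the decisions of round $t$.

**Remark.** First, for radius $R$ and Lipschitz constant $G$, all bounds are multiplied by $GR$. Second, we count bits because a compressor with real outputs does not by itself limit information. Top-$k$ at logarithmic precision has $\omega=k/d$ and $b=\tilde O(k)$. Third, our algorithms use only private randomness, while the lower bounds allow shared randomness and public sets. Finally, local computation is unrestricted.

### 3.2 Algorithm for arbitrary dimension

Both algorithms hold their decisions fixed over blocks of $L$ rounds. Let $\bar f_{z,j}$ be the average of learner $j$'s losses in block $z$. Information about block $z$ is exchanged during block $z+1$ and first used in block $z+2$. Each learner therefore runs two copies of its update rule, one on odd blocks and one on even blocks.

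The direct approach is to ask a random learner for a gradient. We group bits into *packets* and rounds into *slots*. The next lemma says how often such queries can be made.

**Lemma 3.5.** There are an integer $D=O(\rho^{-1/2}\ln n)$, at least the diameter, and a number $1\le\kappa=O(\rho^{-1}\ln n)$ with the following property. Fix an integer $q\ge1$. Let each learner independently, with probability $\min\{1,qD/\kappa\}$, send one packet to a uniformly random learner, who answers with one packet. Then a randomized schedule with headers of $O(\ln n)$ bits delivers all packets within $4D$ slots. With probability at least $1-T^{-2}$, no learner broadcasts more than $6q\Lambda$ packets in any slot.

Our first algorithm applies this lemma once per block, with $q=\lceil b/d\rceil$ and $\pi=\min\{1,qD/\kappa\}$. A query is the learner's decision, rounded toward zero to accuracy $1/T$. The answer of learner $j$ is a subgradient of $\bar f_{z,j}$ at that point, of norm at most one and rounded in the same way.

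The learner sets $\hat g_z$ to the answer divided by $\pi$, or to zero if it has no answer. It plays
$$\arg\min_{x\in\mathcal K_i}\Big\langle\sum_{z'}\hat g_{z'},x\Big\rangle+h\|x\|^2,\qquad h=\sqrt{T/(L\pi)},$$
where $z'$ ranges over the earlier blocks of the same parity. Packets have $O(d\Lambda)$ bits, so a block length $L=O(D\Lambda^2qd/b)$ suffices.

**Theorem 3.6.** Under Assumptions 3.1–3.4, there is an absolute constant $C$ such that this algorithm ensures, for every $i$,
$$\mathbb E[R_{T,i}]\le C\Lambda^{3/2}\,n\sqrt T\Big(\rho^{-1/4}+\sqrt{d/(b\rho)}\Big).$$

### 3.3 Algorithm for fixed dimension

In this subsection and its proofs, constants may depend on $d$.

An answer to a query helps one learner, whereas a coarse description of a loss helps all of them. We therefore describe each loss at the accuracies $2^{-k}$, $k=0,\dots,K$. Write $\|v\|_H=\sqrt{v^\top Hv}$.

**Lemma 3.7.** There are constants $C_0,C_1\ge1$ such that the following holds with
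$$\delta_k=C_0(k+1)^22^{-k},\qquad m_k=\lceil C_12^{kd/2}\rceil .$$
Given a convex $1$-Lipschitz $f$ on $\mathcal B$, one can assign to every $x\in\mathcal B$ a *chain* $(g_k,H_k)_{k=0}^K$, with $\|g_0\|\le2$ and $0\prec H_k\preceq4^kI$, such that:

(a) $f(u)-f(x)\ge\langle g_k,u-x\rangle+2^{-k}\|u-x\|_{H_k}-\delta_k$ for all $u\in\mathcal B$.

(b) $|\langle g_k-g_{k-1},v\rangle|\le48\delta_k\|v\|_{H_{k-1}}$ for all $v$ and $k\ge1$.

(c) For each $k$ there is a list of $m_k$ codewords of $O((K+1)^2)$ bits, of which each $x$ *owns* exactly one. From $x$ and a codeword alone, one can decide whether $x$ owns it and, if so, compute levels $0,\dots,k$ of the chain of $x$.

(d) For each cube of diameter at most $2^{-K-2}$, there is a string of $O((K+1)^2)$ bits from which the whole chain of any $x\in\mathcal B$ in the cube can be computed.

The gradient increments in (b) need not be small in the Euclidean norm, because $f$ may have a kink near $x$. To deal with this, a learner keeps a distribution $p$ on $\mathcal K_i$ and plays its mean $x$. If $p$ is narrow in the norm of $H_k$, the next increment varies little under $p$. If $p$ is wide, the norm term in (a) pays for the error $\delta_k$, and finer levels are unnecessary.

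Formally, let $\mu_i$ be the uniform distribution on $\mathcal K_i$ within its affine hull. We use distributions $p=e^{-\Psi}\mu_i$ with $\Psi$ convex and continuous. Put $\sigma_k=\mathbb E_{y\sim p}\|y-x\|_{H_k}$, and call level $k$ *wide* if $2^{-k}\sigma_k\ge\delta_k$. Set $\Delta_k\equiv0$ if an earlier level is wide. Otherwise, with $g_{-1}=0$, set
$$\Delta_k(u)=\langle g_k-g_{k-1},u-x\rangle+\mathbf 1\{k\text{ is wide}\}\,\delta_k\Big(\frac{\|u-x\|_{H_k}}{\sigma_k}-1\Big).\tag{1}$$
This function depends only on $p$ and on levels $0,\dots,k$ of the chain.

Let $\Sigma$ be the covariance of $p$, and let $M(p)$ be the matrix of the quadratic form
$$(u,s)\mapsto s^2+(u-sx)^\top(\Sigma+4^{-K}I)^{-1}(u-sx)$$
on $\mathbb R^{d+1}$. Let $N_p(u)\ge1$ be the square root of its value at $(u,1)$.

**Lemma 3.8.** Each $\Delta_k$ is convex and has mean zero under $p$. For all $u\in\mathcal K_i$,
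$$|\Delta_k(u)|\le C(K+1)^42^{-k}N_p(u),\qquad \sum_{k=0}^K\Delta_k(u)\le f(u)-f(x)+\delta_K .$$

Coarse levels are flooded to all learners, and fine levels are fetched by queries. Set
$$K=\begin{cases}\lceil\log_2T\rceil&\text{if }\kappa\le bT,\\ \lceil(2/d)\log_2(bT)\rceil&\text{otherwise,}\end{cases}\qquad \pi_k=\min\Big\{1,\frac{bD}{\min\{m_k,\kappa\}}\Big\}.$$

**Algorithm 1: Multiscale exchange for block $z$**

1. Learner 1 draws $J\in[n]$ uniformly and floods it.
2. For each $k\le K$ with $m_k\le\kappa$, learner $J$ floods a uniformly random subset of $\min\{bD,m_k\}$ level-$k$ codewords of $\bar f_{z,J}$.
3. Apply Lemma 3.5 with $q=b$. A query names a grid cube of diameter $2^{-K-2}$ containing the sender's decision in block $z$. Learner $j$ answers with the string of Lemma 3.7(d) for $\bar f_{z,j}$.
4. If $m_k\le\kappa$, a learner lets $I_k$ indicate that it owns a flooded level-$k$ codeword. If $m_k>\kappa$, it lets $I_k$ indicate that it received an answer.
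5. Whenever $I_k=1$, the learner computes $\Delta_k$ from the corresponding packet by (1). It returns $\hat\psi_z=\sum_kI_k\Delta_k/\pi_k$.

Packets now have $O(\Lambda^2)$ bits, so a slot of $O(\Lambda^3)$ rounds carries $b\max\{K+1,\lceil6\Lambda\rceil\}$ packets. Step 1 takes $D$ slots. Step 2 takes $2D$ slots by pipelining along a breadth-first tree, and step 3 takes $4D$ slots. Hence $L=O(D\Lambda^3)$ suffices.

**Algorithm 2: Multiscale exponential weights (one copy of learner $i$)**

1. Initialize $p=\mu_i$ and $W=M(\mu_i)$.
2. For each block $z$ of this copy's parity:
   - Play the mean of $p$ throughout the block.
   - Obtain $\hat\psi_z$ from Algorithm 1, and let $p^+\propto p\,e^{-\eta\hat\psi_z}$.
   - If $M(p^+)\preceq W$, set $p\leftarrow p^+$.
   - Otherwise *restart*: set $W\leftarrow W+M(p^+)$ and $p\leftarrow\mu_i$.

Every $\hat\psi_z$ is convex, so $p$ stays log-concave.

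**Theorem 3.9.** Let $m=\min\{\kappa,bT\}$. Under Assumptions 3.1–3.4, Algorithm 2 with the step size (4) ensures, for every $i$,
$$\mathbb E[R_{T,i}]\le C_d\Lambda^{11}\,n\Big(\sqrt{DT}+m^{1/2-2/d}\sqrt{T/b}\Big).$$

**Remark.** Level $k$ has size about $2^{-k}$ and is spread over about $2^{kd/2}$ codewords, so its variance scales as $m_k^{1-4/d}$. Queries stop this growth at $m_k\approx1/\rho$. The resulting variance $\rho^{-(1-4/d)}$ exceeds the delay $\rho^{-1/2}$ exactly when $d>8$. The restarts are needed because the estimates are noisy at comparators far from the bulk of $p$.

### 3.4 Lower bounds

**Theorem 3.10.** There is an absolute constant $c>0$ such that the following holds for $\rho\le1/20$ and $n\ge1/\rho$. In each case below, there are a network and decision sets satisfying Assumptions 3.1 and 3.3 on which every algorithm suffers the stated regret against some adversary.

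(i) For $d\ge2$ and any integer $1\le m\le1/(20\rho)$,
$$\max_i\mathbb E[R_{T,i}]\ge c\,n\,m^{-2/d}\min\big\{T,\sqrt{mdT/b}\big\}.$$

(ii) For any $d$, $\max_i\mathbb E[R_{T,i}]\ge c\,n\min\{T,\rho^{-1/4}\sqrt T\}$.

Part (ii) is the delay bound of Wan et al. (2024). We include a short proof that covers all the pairs $(n,\rho)$ above.

Let $R^*$ be the minimax value of $\max_i\mathbb E[R_{T,i}]$ on the worst network satisfying Assumption 3.1. Both corollaries assume $\rho\le1/20$, $n\ge1/\rho$ and $T\ge\rho^{-1/2}$.

**Corollary 3.11.** For every fixed $d$,
$$R^*=\tilde\Theta\Big(n\sqrt T\big(\rho^{-1/4}+b^{-1/2}\min\{1/\rho,bT\}^{1/2-2/d}\big)\Big).$$

**Corollary 3.12.** For $d\ge\ln(1/\rho)$, with absolute constants,
$$R^*=\tilde\Theta\Big(n\min\Big\{T,\sqrt T\big(\rho^{-1/4}+\sqrt{d/(b\rho)}\big)\Big\}\Big).$$

**Remark.** The slowdown for $d>8$ is caused by the individual sets. With a common set, one random learner can flood a rounded subgradient in each block. All learners then keep the same state, and the proof of Theorem 3.6 with $\pi=1$ gives $\tilde O(n\rho^{-1/4}\sqrt T)$ for $b=1$ and every fixed $d$.

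## 4 Conclusion and future work

We have determined the cost of individual decision sets in D-OCO with short messages, in fixed dimension and for $d\ge\ln(1/\rho)$. For constant $b$ and $d$, and $T\ge1/\rho$, the exponent of $1/\rho$ is $\max\{1/4,\,1/2-2/d\}$.

Several questions remain. The constant in Theorem 3.9 grows at least exponentially in $d$, and we claim no efficient implementation. Our algorithms route packets on a known graph, so a version based only on gossip would be useful. Our lower bound uses an adaptive adversary, and the rate against an oblivious one may be smaller. Strongly convex losses are also left open.

## A Proof of Theorem 3.6

We begin with three reductions, which are also used in Appendix B.

- Since $|R_{T,i}|\le2nT$, we may assume $L\le T$. An incomplete last block costs at most $2nL\le2n\sqrt{LT}$.
- Packets exceeding the capacity of a slot are dropped. By Lemma 3.5, the probability that this ever happens is at most $1/T$. At an additive cost of $4n$, we analyze the process in which nothing is dropped and the exchange is also performed for the last full block.
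- The regret is at most the sum of the regrets of the two copies. We fix one copy, and sums over $z$ range over its at most $T/L$ blocks.

Let $x_z$ be the decision in block $z$, and put $\bar f_z=\frac1n\sum_j\bar f_{z,j}$. The regret of the copy is
$$nL\max_{u\in\mathcal K_i}\sum_z\big(\bar f_z(x_z)-\bar f_z(u)\big).\tag{2}$$
Let $\mathbb E_z$ denote expectation given everything up to the end of block $z$. The exchange for block $z$ uses fresh randomness and is complete before block $z+2$.

Put $\bar g_z=\mathbb E_z\hat g_z$. Convexity and the rounding accuracy give
$$\bar f_z(x_z)-\bar f_z(u)\le\langle\bar g_z,x_z-u\rangle+4/T.$$
Moreover, $\mathbb E_z\|\hat g_z\|^2\le1/\pi$. The standard FTRL bound is
$$\sum_z\langle\hat g_z,x_z-u\rangle\le h+\frac1{2h}\sum_z\|\hat g_z\|^2 .$$
Each $\langle\bar g_z-\hat g_z,x_z\rangle$ has mean zero. Orthogonality of martingale differences gives $\mathbb E\|\sum_z(\bar g_z-\hat g_z)\|\le\sqrt{T/(L\pi)}$. Hence (2) has expectation $O(n\sqrt{TL/\pi})$. Finally,
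$$\frac L\pi\le L+\frac{L\kappa}{qD}=O\Big(\Lambda^2\Big(D+\frac{d(D+\kappa)}b\Big)\Big)=O\Big(\Lambda^3\Big(\rho^{-1/2}+\frac d{b\rho}\Big)\Big).\qquad\blacksquare$$

## B Proof of Theorem 3.9

We may assume that $\mathcal K_i$ is not a single point. We need the following facts about log-concave distributions.

**Lemma B.1.** There is $c_0>0$, depending only on $d$, with the following property. Let $p=e^{-\Psi}\mu_i$ have mean $x$, with $\Psi$ convex and continuous. For $u\in\mathcal K_i$ and $0\preceq H\preceq4^KI$:

(i) $\mathbb E_p[N_p^2e^{c_0N_p/2}]\le C$.

(ii) $\Psi(u)-\min\Psi\ge c_0N_p(u)-C$.

(iii) $\|u-x\|_H\le C(1+\mathbb E_{y\sim p}\|y-x\|_H)\,N_p(u)$.

*Proof.* Work in the affine hull of $\mathcal K_i$, and put $\tilde u=\Sigma^{-1/2}(u-x)$. Then $N_p(u)\le1+\|\tilde u\|$. For $y\sim p$, the density $\tilde p$ of $\tilde y$ is isotropic, upper semicontinuous and log-concave. By Theorem 5(a) of Kim and Samworth (2016), every such density in dimension at most $d$ satisfies $\tilde p(v)\le Ce^{-c_0\|v\|}$. This gives (i).

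At least half of the mass of $\tilde p$ lies in the ball of radius $\sqrt{2d}$, so $\max\tilde p\ge c$. Now (ii) follows from $e^{\min\Psi-\Psi(u)}=\tilde p(\tilde u)/\max\tilde p$.

For (iii), let $X=\|y-x\|_H$. Then $\mathbb EX^2=\operatorname{tr}(H\Sigma)$ and $X^2\le\operatorname{tr}(H\Sigma)\|\tilde y\|^2$, so $\mathbb EX^4\le C(\mathbb EX^2)^2$. Hölder's inequality $\mathbb EX^2\le(\mathbb EX)^{2/3}(\mathbb EX^4)^{1/3}$ then yields $\mathbb EX^2\le C(\mathbb EX)^2$. Finally,
$$\|u-x\|_H^2\le\operatorname{tr}\big(H(\Sigma+4^{-K}I)\big)N_p(u)^2\le(\mathbb EX^2+d)N_p(u)^2.\qquad\blacksquare$$

Let $p_z$ be the distribution used in block $z$, and write $N_z=N_{p_z}$. Note that $K\le C\Lambda$ and that $N_z\le2^{K+2}$ on $\mathcal B$.

**Step 1: Moments of the estimator.** At each level, the learner supplying the information is uniform on $[n]$. Given that learner, $I_k=1$ with probability $\pi_k$. Lemma 3.8 therefore gives
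$$\mathbb E_z\hat\psi_z(u)\le\bar f_z(u)-\bar f_z(x_z)+\delta_K.\tag{3}$$
It also gives $\mathbb E_{y\sim p_z}\hat\psi_z(y)=0$ and $|\hat\psi_z(u)|\le Y_zN_z(u)$, where $Y_z=C\Lambda^4\sum_k2^{-k}I_k/\pi_k$.

Put $m_k'=\min\{m_k,\kappa\}$. The choice of $K$ ensures $1\le m_k'\le Cm$. Also $2^{-k}\le C(m_k')^{-2/d}$ and $1/\pi_k\le1+m_k'/(bD)$. Thus, for $e\in\{1,2\}$,
$$\frac{2^{-ek}}{\pi_k}\le1+\frac{C(m'_k)^{1-2e/d}}{bD}\le C\Big(1+\frac{m^{1-2e/d}}{bD}\Big).$$
When the exponent is negative, the last step uses $m_k'\ge1$. Summing over the levels, with Cauchy–Schwarz for the second bound,
$$Y_z\le U:=C\Lambda^5\Big(1+\frac{m^{1-2/d}}{bD}\Big),\qquad\mathbb E_zY_z^2\le V:=C\Lambda^{10}\Big(1+\frac{m^{1-4/d}}{bD}\Big).$$
For a sufficiently large constant $C_2\ge1$, set
$$\Gamma=C_2\big(\sqrt{V\Lambda T/L}+U\Lambda\big),\qquad\eta=\frac{c_0}{2\Gamma}.\tag{4}$$

**Step 2: Number of restarts.** Since $\|x\|\le1$ and $\Sigma\preceq I$, we have $cI\preceq M(p)\preceq C4^KI$ for every $p$. At a restart, $W^{-1/2}M(p^+)W^{-1/2}$ has an eigenvalue above one, so $\det W$ at least doubles. As $W\preceq C(T+1)4^KI$ throughout, there are at most $C\Lambda$ restarts.

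Let $N_*(u)=\|(u,1)\|_W$ for the final $W$. The update rule gives
$$\max_zN_z(u)\le N_*(u)\le N_{\mu_i}(u)+\sum_{\text{restarts}}N_{p^+}(u).\tag{5}$$
Lemma B.1(ii) with $\Psi=0$ shows that $N_{\mu_i}(u)\le C$.

**Step 3: Regret on the estimates.** We have $\eta Y_z\le c_0/2$ and $e^{-a}\le1-a+a^2e^{|a|}$. So Lemma B.1(i) gives $\ln\mathbb E_{p_z}e^{-\eta\hat\psi_z}\le C\eta^2Y_z^2$. Writing $p_z=e^{-\Psi_z}\mu_i$ and $p^+=e^{-\Psi_z^+}\mu_i$, we obtain
$$-\eta\hat\psi_z(u)\le\Psi_z(u)-\Psi_z^+(u)+C\eta^2Y_z^2.\tag{6}$$

The oscillation of $\Psi_z^+$ on $\mathcal K_i$ is at most $\Omega=1+c_0T2^{K+2}$. Shrink $\mathcal K_i$ toward a minimizer of $\Psi_z^+$ by the factor $1/\Omega$. The resulting set has $\mu_i$-measure at least $\Omega^{-d}$, and by convexity $\Psi_z^+\le\min\Psi_z^++1$ on it. Since $e^{-\Psi_z^+}$ integrates to one, $\min\Psi_z^+\ge-1-d\ln\Omega\ge-C\Lambda$. Lemma B.1(ii) now gives
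$$\Psi_z^+(u)\ge c_0N_{p^+}(u)-C\Lambda.$$

Between restarts, (6) telescopes from the initial value $\Psi=0$. Sum over the at most $C\Lambda$ such stretches, and use (5) and $c_0/\eta=2\Gamma$. For all $u\in\mathcal K_i$, this yields
$$-\sum_z\hat\psi_z(u)\le-2\Gamma N_*(u)+C\Lambda^2\Gamma+C\eta\sum_zY_z^2.\tag{7}$$

**Step 4: Noise at the comparator.** Let $\xi_z(u)=\hat\psi_z(u)-\mathbb E_z\hat\psi_z(u)$. Fix $u$ in a $1/T$-net of $\mathcal K_i$ of size at most $(3T)^d$, and fix $r\in\{1,2,4,\dots,2^{K+2}\}$. The variables $\mathbf 1\{N_z(u)\le r\}\xi_z(u)$ are martingale differences. They are bounded by $2rU$ and have conditional variance at most $r^2V$.

By the inequality of Freedman (1975), their sum exceeds $r(\sqrt{2V\lambda T/L}+2U\lambda)$ with probability at most $e^{-\lambda}$. Take $\lambda=C\Lambda$ and a union bound. With probability at least $1-1/T$, all these sums are at most $r\Gamma$. Choosing the smallest $r\ge\max_zN_z(u)$ and using (5), we get, for every $u$ in the net,
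$$\sum_z\xi_z(u)\le2\Gamma N_*(u).\tag{8}$$

**Step 5: Final bound.** By (3), $\bar f_z(x_z)-\bar f_z(u)\le-\hat\psi_z(u)+\xi_z(u)+\delta_K$. When we add (7) and (8), the terms in $N_*(u)$ cancel. Also $\eta\,\mathbb E\sum_zY_z^2\le\eta VT/L\le C\Gamma$. Passing from the net to $\mathcal K_i$ and accounting for the failure event add $O(n)$ to (2). Therefore
$$\mathbb E[R_{T,i}]\le Cn(\Lambda^2L\Gamma+T\delta_K)\le C\Lambda^{11}n\Big(\sqrt{T\Big(D+\frac{m^{1-4/d}}b\Big)}+D+\frac{m^{1-2/d}}b+T2^{-K}\Big).$$

Since $D\le L\le T$, we have $D\le\sqrt{DT}$. Since $m\le bT$, we have $m^{1-2/d}/b\le m^{1/2-2/d}\sqrt{T/b}$. If $\kappa\le bT$, then $T2^{-K}\le1$. Otherwise $m=bT$ and $T2^{-K}\le T(bT)^{-2/d}=m^{1/2-2/d}\sqrt{T/b}$. $\blacksquare$

## C Proof of Theorem 3.10

We prove (i) in four steps and then adapt the argument to (ii).

**Step 1: The network.** Join a clique $S$ of $m$ learners to a clique $U$ of $n-m\ge n/2$ learners by one edge $\{s_0,u_0\}$. Let $\bar v_U$ and $\bar v_S$ be the averages of $v\in\mathbb R^n$ over the two cliques. Define the symmetric matrix $A$ by $v^\top(I-A)v=Q(v)/5$, where
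$$Q(v)=\sum_{j\in U}(v_j-\bar v_U)^2+\sum_{j\in S}(v_j-\bar v_S)^2+(v_{s_0}-v_{u_0})^2 .$$
This $A$ is supported on the graph, doubly stochastic and positive semidefinite. Since $(\bar v_S-\bar v_U)^2\le3Q(v)$, we have $\sum_{j=1}^n(v_j-\bar v_U)^2\le(1+3m)Q(v)$. So the spectral gap is at least $1/(20m)\ge\rho$.

**Step 2: The sets and losses.** Put $r=m^{-1/d}/10$ and $k=d-1$. By a volume argument, $\frac12\mathcal B$ contains points $c_i$, $i\in S$, at mutual distance at least $5r$. Let $O_i\in\mathbb R^{d\times k}$ have orthonormal columns orthogonal to $c_i$, and set
$$\mathcal K_i=\{c_i+(r/\sqrt k)\,O_iv:\ v\in[-1,1]^k\}.$$
Learners in $U$ have the set $\mathcal B$. For $g=(g_i)_{i\in S}$ with $g_i\in\{\pm1\}^k$, define $F_g=\max_{i\in S}\ell_i$, where
$$\ell_i(x)=\langle c_i,x\rangle-\tfrac12\|c_i\|^2+(r/\sqrt k)\langle O_ig_i,x-c_i\rangle .$$
This function is convex and $1$-Lipschitz. If $x\in\mathcal K_i$, $j\ne i$ and $\beta=\|c_i-c_j\|\ge5r$, then
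$$\ell_i(x)-\ell_j(x)\ge\tfrac12\big((\beta-r)^2-r^2\big)-r^2-r(\beta+r)=\tfrac12\beta^2-2\beta r-2r^2>0 .$$
Hence, in the coordinates $v$ of $\mathcal K_i$,
$$F_g=\tfrac12\|c_i\|^2+(r^2/k)\langle g_i,v\rangle.\tag{9}$$

**Step 3: The adversary.** Let $N=mk$, and collect the decisions of $S$ in round $t$ as $v(t)\in[-1,1]^N$. Put
$$L=\min\{T,\lceil N/(23b)\rceil\},\qquad Z=\lfloor T/L\rfloor,\qquad a=1/\lceil\sqrt{2Z}\rceil.$$
Draw independent uniform vectors $w(1),\dots,w(Z)\in\{\pm1\}^N$, and let $y(0)=0$. Call coordinate $l$ *active* in block $z$ if $|y_l(z-1)|<1$. For active coordinates set $y_l(z)=y_l(z-1)+aw_l(z)$, and leave the others unchanged. Then $y$ is a martingale in $[-1,1]^N$. Since $\mathbb E\,y_l(z)^2\le Za^2\le1/2$, each coordinate is active in each block with probability at least $1/2$.

In round $t$ of block $z$, every learner in $U$ receives $F_{g(t)}$, where $g(t)=\operatorname{sign}(v(t)-y(z))$ coordinatewise and $\operatorname{sign}(0)=1$. All other losses are zero. Use $y(Z)$ as the vector of comparators. The vectors $v(t)$ and $g(t)$ depend only on the algorithm's randomness and on $w(1),\dots,w(z)$. So (9) and the martingale property give
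$$\sum_{i\in S}\mathbb E[R_{T,i}]\ge\frac{|U|r^2}k\sum_{z=1}^Z\sum_{t\in\text{block }z}\mathbb E\|v(t)-y(z)\|_1.\tag{10}$$

**Step 4: The bottleneck.** Fix a round $t$ in block $z$, and let $\hat w=\operatorname{sign}(v(t)-y(z-1))$. Condition on the algorithm's randomness and on $w(1),\dots,w(z-1)$. Then $\hat w$ is a function of the at most $b(L-1)\le N/23$ bits that $u_0$ has broadcast earlier in this block.

The expected maximum of $P$ sums, each of at most $N$ independent uniform signs, is at most $\sqrt{2N\ln P}$. Therefore
$$\mathbb E\sum_{l\text{ active}}\hat w_lw_l(z)\le\sqrt{2N\cdot(N/23)\ln2}\le N/4 .$$
So the expected number of active coordinates with $\hat w_l\ne w_l(z)$ is at least $\frac12(N/2-N/4)=N/8$. Each such coordinate has $|v_l(t)-y_l(z)|\ge a$.

Substitute this into (10) and divide by $m$. Using $a\ge1/(3\sqrt Z)$ and $Z\ge T/(2L)$, we obtain
$$\max_i\mathbb E[R_{T,i}]\ge|U|r^2ZLa/8\ge c\,n\,m^{-2/d}\sqrt{LT}.$$
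Since $L\ge\min\{T,md/(46b)\}$, this proves (i).

**Part (ii).** Replace $S$ by a path of $\ell=\lfloor(20\rho)^{-1/2}\rfloor$ further nodes attached to $u_0$. Replace the last two terms of $Q$ by the sum of squared differences along the $\ell$ path edges. Then $Q(v)\le5\|v\|^2$ and $\sum_{j=1}^n(v_j-\bar v_U)^2\le(1+\ell(\ell+1))Q(v)$. So $A$ is admissible, with gap at least $1/(15\ell^2)\ge\rho$.

Let all sets be $\mathcal B$, and let $v(t)$ be the first coordinate of the decision at the end of the path. Run Step 3 with $N=1$, $L=\min\{T,\ell\}$ and $F_g(x)=gx_1$. No information about $w(z)$ can affect that learner's decisions during block $z$, so the correlation in Step 4 is zero. Its expected regret is therefore at least $cn\sqrt{LT}$. $\blacksquare$

## D Proof of Lemma 3.5

Put $\bar A=(I+A)/2$ and $\tau=\lceil2\ln(4n)/\rho\rceil$. Every entry of $\bar A^\tau$ is at most $1/n+(1-\rho/2)^\tau\le5/(4n)$. Set
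$$D=\min\{n,\lceil48\sqrt{\tau\ln n}\rceil\},\qquad\kappa=4(\tau+1).$$

**Step 1: A walk with few moves.** Fix $i$, and let $p_t(v)=(\bar A^t)_{iv}$. Consider the walk from $i$ that, at time $t$, moves from $u$ to $v\ne u$ with probability $\bar A_{uv}(p_t(u)-p_t(v))_+/p_t(u)$. The net flow from $u$ to $v$ is $\bar A_{uv}(p_t(u)-p_t(v))$, so by induction the walk has law $p_t$ at time $t$.

The relative entropy of the distribution $(\bar A_{uv}p_t(u))_{u,v}$ with respect to $(\bar A_{uv}p_{t+1}(v))_{u,v}$ equals $\operatorname{Ent}(p_{t+1})-\operatorname{Ent}(p_t)$, where $\operatorname{Ent}$ is Shannon entropy. By Pinsker's inequality,
$$e_t:=\sum_{u,v}\bar A_{uv}|p_t(u)-p_{t+1}(v)|\le\sqrt{2\big(\operatorname{Ent}(p_{t+1})-\operatorname{Ent}(p_t)\big)}.$$
Since $\bar A_{vv}\ge1/2$, the diagonal terms give $\|p_t-p_{t+1}\|_1\le2e_t$. The probability of moving at time $t$ is therefore
$$\tfrac12\sum_{u,v}\bar A_{uv}|p_t(u)-p_t(v)|\le\tfrac32e_t.$$
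Entropy is at most $\ln n$. By Cauchy–Schwarz, the expected number of moves in $\tau$ steps is thus at most $3\sqrt{\tau\ln n}$. Call the walk *short* if it makes at most $24\sqrt{\tau\ln n}$ moves. By Markov's inequality, it is short with probability at least $7/8$.

**Step 2: Paths between pairs.** Let $\nu_i(v)\le5/(4n)$ be the probability that the walk from $i$ is short and ends at $v$. Then
$$\sum_v\min\{\nu_i(v),\nu_j(v)\}\ge\tfrac78+\tfrac78-\tfrac54=\tfrac12.$$
Draw $v$ with probability proportional to this minimum. Draw walks from $i$ and $j$ conditioned to be short and to end at $v$. Join them and erase loops to obtain a path $P_{ij}$ with at most $D$ edges. In particular, $D$ is at least the diameter.

The law of each half is at most twice the law of the unconditioned walk. Hence, for every node $u$,
$$\frac1n\sum_{i,j}\Pr[u\in P_{ij}]\le4\sum_i\sum_{t=0}^\tau(\bar A^t)_{iu}=\kappa.\tag{11}$$
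By Carathéodory's theorem, we may let each $P_{ij}$ take at most $n+1$ values without changing the probabilities in (11). A header of $O(\ln n)$ bits then identifies the path.

**Step 3: Scheduling.** A query from $i$ to $j$ starts at a uniform time in $\{0,\dots,D-1\}$ and follows $P_{ij}$, crossing one edge per slot. The answers retrace this schedule backward during the next $2D$ slots.

The number of started queries visiting a given node at a given time is a sum $X$ of independent indicators. By (11), $\mathbb EX\le(qD/\kappa)\cdot\kappa/D=q$. The Chernoff bound $\Pr[X\ge s]\le2^{-s}$ holds for $s\ge6\,\mathbb EX$. Take $s=6q\Lambda$ and a union bound over the at most $2n^2$ pairs of a node and a time. The failure probability is at most $T^{-2}$. $\blacksquare$

## E Proof of Lemma 3.7

**Step 1: Smoothing.** Extend $f$ to a convex $1$-Lipschitz function on $\mathbb R^d$, and subtract a constant so that $f(0)=0$. Let $f^*(\theta)=\max_{y\in2\mathcal B}(\langle\theta,y\rangle-f(y))$. For $y\in2\mathcal B$, the function $\theta\mapsto\langle\theta,y\rangle-f^*(\theta)$ is concave and $4$-Lipschitz. Its maximum over $\mathcal B$ is $f(y)$, attained at a subgradient $\theta_y$. With $\theta$ uniform on $\mathcal B$, define
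$$\varphi_j(y)=\ln\mathbb E\exp\big(2^j(\langle\theta,y\rangle-f^*(\theta))\big),\qquad\Phi_k(y)=\tfrac12\|y\|^2+\sum_{j=0}^{k-1}\varphi_j(y).$$
Restricting $\theta$ to $(1-2^{-j})\theta_y+2^{-j}\mathcal B$ shows that $2^jf-8-jd\ln2\le\varphi_j\le2^jf$ on $2\mathcal B$.

The first three derivatives of $\varphi_j$ are the mean, covariance and third central moment of $2^j\theta$ under a log-concave law on $\mathcal B$. Hence, on $2\mathcal B$,
$$|\Phi_k-2^kf|\le C(k+1)^2,\qquad\|\nabla\Phi_k\|\le2+2^k,\tag{12}$$
and, everywhere,
$$I\preceq\nabla^2\Phi_j\preceq\nabla^2\Phi_k\preceq4^kI\qquad(j\le k).\tag{13}$$

Every centered real log-concave variable satisfies $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2). So each $\varphi_j$ is self-concordant, and so is $\Phi_k$.

At level $k$, write $\|v\|_a=\|v\|_{\nabla^2\Phi_k(a)}$ and $\mathcal W_k(a,r)=\{y:\|y-a\|_a\le r\}$. Let $B_a(y)=\Phi_k(y)-\Phi_k(a)-\langle\nabla\Phi_k(a),y-a\rangle$. For $r=\|y-a\|_a$, Theorems 4.1.6–4.1.8 of Nesterov (2004) give
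$$B_a(y)\ge r-\ln(1+r),\tag{14}$$
and, if $r<1$,
$$B_a(y)\le-r-\ln(1-r),\qquad(1-r)\|\cdot\|_a\le\|\cdot\|_y\le(1-r)^{-1}\|\cdot\|_a.\tag{15}$$
The second part of (15) has the following consequence.

(∗) If $\mathcal W_k(a,r)$ meets $\mathcal W_k(y,r)$ and $r\le1/4$, then the norms at $a$ and $y$ agree within a factor of two, and $a-y$ has length at most $3r$ in both.

**Step 2: Covering.** Consider disjoint ellipsoids $\mathcal W_k(a,1/48)$ with centers in $\mathcal B$. By (13), they lie in $2\mathcal B$. By (15), the integral of $\sqrt{\det\nabla^2\Phi_k}$ over each is at least a constant $c>0$.

The map $\nabla\Phi_k$ is injective. So Cauchy–Schwarz, a change of variables and (12) give
$$\int_{2\mathcal B}\sqrt{\det\nabla^2\Phi_k}\le\sqrt{\operatorname{vol}(2\mathcal B)\operatorname{vol}(\nabla\Phi_k(2\mathcal B))}\le C2^{kd/2}.$$
Thus, for large $C_1$, there are at most $m_k$ ellipsoids. Let $\mathcal A_k$ be the ordered set of centers of a maximal such family. By (∗), the ellipsoids $\mathcal W_k(a,1/16)$, $a\in\mathcal A_k$, cover $\mathcal B$.

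This cover has bounded overlap. Suppose $a\in\mathcal A_k$ and $\mathcal W_k(a,1/4)$ meets $\mathcal W_k(y,1/4)$. By (∗), $\mathcal W_k(a,1/48)$ lies in $\mathcal W_k(y,1)$ and contains a translate of $\mathcal W_k(y,1/96)$. Comparing volumes, there are at most $96^d$ such centers $a$ for each $y$.

**Step 3: Chains.** The *record* of $a\in\mathcal A_k$ contains its level, its index, and the following data:

- an ellipsoid $E_a$ with $\mathcal W_k(a,1/16)\subseteq E_a\subseteq\mathcal W_k(a,1/4)$;
- a matrix $H_a$ with $\frac1{16}\nabla^2\Phi_k(a)\preceq H_a\preceq\frac14\nabla^2\Phi_k(a)$;
- a vector $g_a$ within $2^{-k}$ of $2^{-k}\nabla\Phi_k(a)$.

By (12) and (13), such data are obtained by rounding $a$, $2^{-k}\nabla\Phi_k(a)$ and $\nabla^2\Phi_k(a)$ entrywise to precision $c2^{-k}$. So a record has $O(k+1)$ bits.

For $x\in\mathcal B$, let $a_k(x)$ be the first $a\in\mathcal A_k$ with $x\in E_a$, and take $(g_k,H_k)$ from its record. The stated bounds on $g_0$ and $H_k$ follow from $\nabla\Phi_0(a)=a$ and (13).

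With $a=a_k(x)$, we have
$$\Phi_k(u)-\Phi_k(x)-\langle\nabla\Phi_k(a),u-x\rangle=B_a(u)-B_a(x).$$
By (15), $0\le B_a(x)\le1$. By (14) and $r-\ln(1+r)\ge r/2-1$, the right side is at least $\|u-x\|_{H_k}-3$. If $\|u-x\|_{H_k}\le1/16$, then $\|u-a\|_a\le1/2$, so $u\in2\mathcal B$ and the right side is at most $1$. Divide by $2^k$ and use (12). For large $C_0$, we get
$$f(u)-f(x)-\langle g_k,u-x\rangle\ \begin{cases}\ge2^{-k}\|u-x\|_{H_k}-\delta_k&\text{if }u\in2\mathcal B,\\ \le\delta_k&\text{if }\|u-x\|_{H_k}\le1/16.\end{cases}$$

The first line is (a). For $\|v\|_{H_{k-1}}\le1/16$, apply the first line at level $k$ and the second at level $k-1$, with $u=x+v$. This gives $\langle g_k-g_{k-1},v\rangle\le\delta_k+\delta_{k-1}\le3\delta_k$. Part (b) follows by symmetry and scaling.

**Step 4: Codewords.** The codeword of $a\in\mathcal A_k$ names $a$ and lists the records of all $a'\in\mathcal A_j$, $j\le k$, for which $E_{a'}$ meets $E_a$. By (13), $E_a\subseteq\mathcal W_j(a,1/4)$ for $j\le k$. So Step 2 allows at most $96^d$ records per level. Pad the list to $m_k$ codewords with dummies that no point owns.

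A point $x$ owns the codeword of $a_k(x)$. If $x\in E_a$, the codeword of $a$ includes every record of level at most $k$ whose ellipsoid contains $x$. It therefore determines ownership and the chain up to level $k$. If $x\notin E_a$, the record of $a$ shows that $x$ is not an owner. This proves (c).

By (13), a cube of diameter at most $2^{-K-2}$ with center $y$ lies in $\mathcal W_j(y,1/4)$ for all $j\le K$. Listing the records whose ellipsoids meet the cube proves (d). $\blacksquare$

## F Proof of Lemma 3.8

Convexity and the mean-zero property are immediate from (1).

Suppose that $k$ is the first wide level. Then
$$\sum_j\Delta_j(u)=\langle g_k,u-x\rangle+\frac{\delta_k}{\sigma_k}\|u-x\|_{H_k}-\delta_k .$$
Since $\delta_k/\sigma_k\le2^{-k}$, Lemma 3.7(a) bounds this by $f(u)-f(x)$. If no level is wide, the sum equals $\langle g_K,u-x\rangle$, which is at most $f(u)-f(x)+\delta_K$.

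It remains to bound $|\Delta_k|$ when no earlier level is wide. For $k=0$, the linear term is at most $4$ in absolute value. For $k\ge1$, we have $\sigma_{k-1}<C_0k^2$, so Lemmas 3.7(b) and B.1(iii) give
$$|\langle g_k-g_{k-1},u-x\rangle|\le C\delta_k(1+\sigma_{k-1})N_p(u)\le C(k+1)^42^{-k}N_p(u).$$
If level $k$ is wide, then $\sigma_k\ge1$. Lemma B.1(iii) then bounds the absolute value of the second term of (1) by $C\delta_kN_p(u)$. $\blacksquare$

## G Proof of Corollaries 3.11 and 3.12

**Fixed dimension.** Substitute $D=O(\rho^{-1/2}\ln n)$ and $\kappa=O(\rho^{-1}\ln n)$ into Theorem 3.9. For $d\le4$, the second term is dominated by the first, and Theorem 3.10(ii) matches the bound. For $d>4$, the second term is increasing in $m$, which gives the stated upper bound. For the lower bound, combine Theorem 3.10(ii) with Theorem 3.10(i) for $m=\min\{\lfloor1/(20\rho)\rfloor,bT\}$. This $m$ is at least $\frac1{40}\min\{1/\rho,bT\}$, and it satisfies $\min\{T,\sqrt{mdT/b}\}\ge\sqrt{mT/b}$.

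**High dimension.** The upper bound follows from Theorem 3.6 and $R_{T,i}\le2nT$. For the lower bound, take $m=\lfloor1/(20\rho)\rfloor$. The condition $d\ge\ln(1/\rho)$ gives $d\ge2$ and $m^{-2/d}\ge e^{-2}$. The two parts of Theorem 3.10 then give the two terms. $\blacksquare$
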